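# THE EXACT MEAN VARIANCE FRONTIER FOR ADAPTIVE TRADE EXECUTION WITH POWER LAW IMPACT AND AN OPEN HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical efficient frontier for trade execution is computed over deterministic schedules. Strategies which react to prices do better, but their mean variance (MV) frontier has been available only numerically. We determine this frontier exactly for driftless arithmetic prices, temporary impact with any exponent $\beta>0$, an open horizon, and any basket for which the deterministic problem has a solution. The frontier and the optimal strategies are obtained from one first order ordinary differential equation which depends only on $\beta$. At equal expected cost, the ratio of the adaptive variance to the deterministic variance is a universal function of one variable. This function decays exponentially, and we find its rate and its power prefactor. Under an integrability condition which holds in the Almgren–Chriss model, a deadline changes the value of the embedded problem by at most an explicit factor and leaves the low variance asymptotics unchanged. For the geometric Brownian motion model of Tse, Forsyth and Li, with adapted strategies, we prove that the frontier has no gaps. If the drift equals the interest rate, that frontier converges after scaling to the exact one as the temporary impact vanishes and the bound on the trading rate is relaxed.

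**Key words.** mean variance, optimal trade execution, embedding, Pareto optimal, adaptive strategy, HJB equation

**AMS subject classifications.** 91G80, 93E20, 90C29

## 1. Introduction

This paper determines the smallest variance with which a large position can be liquidated at a given expected cost.

Fast trading is expensive because of price impact, while slow trading leaves the position exposed to price moves. Almgren and Chriss [2] measured these effects by the mean $\mathcal E$ and the variance $\mathcal V$ of the total cost $C$. They found the efficient frontier among *static*, i.e. deterministic, strategies. If the temporary impact is proportional to the power $\beta$ of the trading rate and the horizon is open, the static frontier $\mathcal V_0(\mathcal E)$ is proportional to $\mathcal E^{-1/\beta}$ [1].

Static strategies are not MV optimal. Almgren and Lorenz [3, 8] showed that the variance, measured at the start of trading, is reduced by spending trading gains on faster execution. The resulting pre-commitment problem has been solved numerically, on a tree in [8] and through a Hamilton Jacobi Bellman (HJB) equation in [6, 12]. The HJB approach uses the embedding technique of [7, 14], in which $\mathbb E(C-c)^2$ is minimized for each target $c$.

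Tse, Forsyth and Li [13] pointed out that the embedding may generate spurious points, and showed how to remove them; see also [5]. Their method recovers the Pareto points which minimize a weighted sum of $\mathcal E$ and $\mathcal V$. Since their execution model is nonlinear in the control, they expected that it would sometimes leave gaps in the frontier.

Analytical results exist for other criteria. Schied and Schöneborn [10] characterize optimal liquidation over an open horizon by a nonlinear parabolic equation. They require risk aversion bounded away from zero and infinity, which excludes the embedded problem. Schöneborn [11] extends this to baskets, and shows that preferences affect the speed of liquidation but not its path. The closest result to ours is that of Min, Moallemi and Maglaras [9], who minimize conditional value-at-risk in closed form for one asset, linear impact and an open horizon. We know of no analytical solution of the MV problem itself, even in that setting.

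Our results are as follows. The first three concern driftless arithmetic prices and any $\beta>0$. They allow any number of assets, provided the static problem has a solution (Assumption 2.1).

- For an open horizon, we obtain the entire Pareto set and optimal feedback strategies from the unique positive solution on $\mathbf R$ of
$$(1+2\beta)\,p'=1-2\beta\,p^{1+1/\beta}\big(\xi+(1+2\beta)p\big).$$
There are no spurious points and no gaps (Theorem 5.3).
- This frontier is $\mathcal V(\mathcal E)=\Phi_\beta(R)\,\mathcal V_0(\mathcal E)$, where $R=\mathcal E^2/\mathcal V_0(\mathcal E)$ and $\Phi_\beta$ depends only on $\beta$. The function $\Phi_\beta$ decreases strictly from $1$, and we find its behaviour at both ends (Theorem 6.1). For linear impact,
$$\Phi_1(R)=1-R/2+o(R)\quad(R\to0),\qquad \Phi_1(R)\sim K_1R^{-5/3}\exp(-2R/27)\quad(R\to\infty).$$
- Under an integrability condition, an explicit modification of the strategy meets any deadline and loses at most an explicit factor in the embedded objective, uniformly in the target. The frontier with a deadline is asymptotic to $\mathcal V(\mathcal E)$ as $\mathcal E\to\infty$ (Theorem 7.1).
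- In the model of [13], with adapted strategies, the expected gaps do not occur (Theorem 8.2). When the drift equals the interest rate, the curve above is the limit of its scaled frontier for small impact and a sufficiently large rate bound (Theorem 8.3).

## 2. Optimal Trade Execution Model

Let $W$ be a vector Brownian motion on a filtered probability space satisfying the usual conditions. The position $x_t\in\mathbf R^d$ starts at $x_0\ne0$ and follows $dx_t=v_t\,dt$. The cost of liquidation is
$$C=\int_0^\infty f(x_t,v_t)\,dt+\int_0^\infty h(x_t)\cdot dW_t. \tag{2.1}$$
Here $f$ is the rate of impact cost, $h$ is the exposure to price moves, and we write $q=|h|^2$. The single asset model of [1, 2] is
$$f=\kappa|v|^{1+\beta},\qquad h=-\sigma x,\qquad x_0>0. \tag{2.2}$$
Linear permanent impact only adds a constant to the cost in (2.2). Restrictions such as a ban on buying are described by cones $\mathcal K(x)\ni0$ with a Borel graph.

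**Definition 2.1.** *A progressively measurable strategy $v$ is admissible if, almost surely, $v_t\in\mathcal K(x_t)$ for a.e. $t$, $\int_0^\infty|v_t|dt<\infty$ and $x_\infty=0$, and if*
$$\mathbb E\Big(\int_0^\infty f\,dt\Big)^2+\mathbb E\int_0^\infty q\,dt<\infty .$$
*It is static if it is deterministic. It meets the deadline $T$ if $x_t=0$ for $t\geq T$.*

### 2.1. Length of a Liquidation Path

The *length* of a path is
$$\Lambda=\int_0^\infty f^{1/(1+\beta)}q^{\beta/(1+\beta)}\,dt. \tag{2.3}$$
Let $D$ be the infimum of $\Lambda$ over static admissible strategies.

**Assumption 2.1.** *The function $f$ is continuous, is positive for $v\ne0$, and satisfies $f(x,\lambda v)=\lambda^{1+\beta}f(x,v)$ for $\lambda\ge0$, where $\beta>0$. The function $h$ is locally Lipschitz, and $h(x)=0$ exactly when $x=0$. The infimum $D$ is attained.*

Length does not depend on the speed along a path. Away from the origin it is locally comparable to Euclidean length, so $D>0$. Almost every path of an admissible strategy is itself a static admissible path. Hence $\Lambda\ge D$ almost surely.

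Stop a shortest path when it first reaches the origin, and parametrize it by the remaining length $\delta$. This gives a *shortest route* $X:(0,D]\to\mathbf R^d\setminus\{0\}$, with $X(D)=x_0$ and $X(0+)=0$. It is rectifiable and locally Lipschitz, and
$$-X'\in\mathcal K(X),\qquad f(X,-X')=q(X)^{-\beta}\quad\text{a.e.}$$
We say that a strategy follows $X$ with *speed* $w_t>0$ if $x_t=X(\delta_t)$ and $d\delta_t=-w_t\,q(x_t)\,dt$. Its impact cost rate is then $f=w^{1+\beta}q$. The separation of path and speed is an idea of [11].

### 2.2. Static Strategies

Throughout the paper,
$$n=1+1/\beta,\qquad b=1+2\beta=\beta(n+1),\qquad \ell(\delta)=\delta^{(1+\beta)/b},\qquad L=\ell(D).$$
A static strategy has mean $\mathcal E=\int f\,dt$ and variance $\mathcal V=\int q\,dt$. Hölder's inequality gives $\mathcal E\mathcal V^\beta\ge D^{1+\beta}$. Following $X$ at constant speed gives $\mathcal E=Dw^\beta$ and $\mathcal V=D/w$. The static frontier is therefore
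$$\mathcal V_0(\mathcal E)=L^2(L/\mathcal E)^{1/\beta}. \tag{2.4}$$
The last part of Assumption 2.1 thus says that the static problem has a solution. It holds for unconstrained baskets with positive definite quadratic $f$ and $q$. It also holds for (2.2), where
$$L^{b}=\kappa\,\sigma^{2\beta}x_0^{1+3\beta}\Big(\frac{1+\beta}{1+3\beta}\Big)^{1+\beta}. \tag{2.5}$$

## 3. Mean Variance Pareto Optimal Set

We use the notions of [13], written for cost rather than revenue.

**Definition 3.1.** *Let $\mathcal Y$ be the set of pairs $(\mathcal V,\mathcal E)=(\operatorname{Var}C,\mathbb EC)$ over admissible strategies, and let $\bar{\mathcal Y}$ be its closure. A point of $\bar{\mathcal Y}$ is a **Pareto point** if no other point of $\mathcal Y$ is at most as large in both coordinates. It is a **scalarization optimal point** (SOP) if it minimizes $\mathcal E+\mu\mathcal V$ over $\bar{\mathcal Y}$ for some $\mu>0$.*

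Every SOP is a Pareto point. A *gap* is a part of the Pareto set, between its extreme means, which contains no SOP. The embedded problem with target $c$ is
$$F(c)=\inf_v\mathbb E(C-c)^2=\inf_{(\mathcal V,\mathcal E)\in\mathcal Y}\big\{\mathcal V+(\mathcal E-c)^2\big\}. \tag{3.1}$$
Let $\mathcal Y_{Q(c)}$ be the set of points of $\bar{\mathcal Y}$ which attain this value. Such a point is *spurious* if it is not an SOP.

**Lemma 3.2.** *Suppose that $F$ is convex. Then $F$ is continuously differentiable, and $\mathcal Y_{Q(c)}$ contains at most the point*
$$\mathcal V_c=F(c)-F'(c)^2/4,\qquad \mathcal E_c=c-F'(c)/2. \tag{3.2}$$
*Moreover, every $(\mathcal V,\mathcal E)\in\bar{\mathcal Y}$ satisfies*
$$\mathcal V-F'(c)\,\mathcal E\ \ge\ \mathcal V_c-F'(c)\,\mathcal E_c. \tag{3.3}$$

*Proof.* The function $F(c)-c^2$ is an infimum of affine functions, so it is concave. Together with convexity, this makes the one-sided derivatives of $F$ equal. Thus $F\in C^1$.

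For $(\mathcal V,\mathcal E)\in\bar{\mathcal Y}$ we have $\mathcal V+(\mathcal E-c')^2\ge F(c')$ for all $c'$. If equality holds at $c'=c$, the derivatives agree there, which gives (3.2). For (3.3), take $c'=\mathcal E+F'(c)/2$ and use $F(c')\ge F(c)+F'(c)(c'-c)$, noting that $c'-c=\mathcal E-\mathcal E_c$. ∎

## 4. A First Order Equation for the Trading Speed

Consider the equation
$$b\,p'(\xi)=1-2\beta\,p^n\,(\xi+bp). \tag{4.1}$$
For a positive solution we write
$$r=\xi+bp,\qquad a=2\beta p^n,\qquad s=ra-1,\qquad\text{so that}\qquad bp'=-s,\quad r'=1-s. \tag{4.2}$$

**Lemma 4.1.** *Equation (4.1) has exactly one positive solution on $\mathbf R$. It satisfies $0<s<1$ and decreases from $\infty$ to $0$. Also $r>0$, and $r\to0$ as $\xi\to-\infty$.*

*Proof.* For $j=1,2$, the set $\{ra=j\}$ is the curve $\xi=j/(2\beta p^n)-bp$. It is the graph of a function $p_j$ which decreases from $\infty$ to $0$, with $-1/b<p_j'<0$. We have $p_1<p_2$, and $p_2-p_1\to0$ as $\xi\to-\infty$.

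Solutions have slope $0$ on the lower curve and $-1/b$ on the upper curve. They therefore cross both curves strictly into the strip between them as $\xi$ increases. Start solutions in the strip at points tending to $-\infty$. By the Arzelà–Ascoli theorem, a subsequence converges to a solution on $\mathbf R$ in the closed strip. Since crossings are strict, it lies in the open strip $1<ra<2$. The stated properties follow.

Now take any positive solution on $\mathbf R$. Suppose that $ra\le1$ at some $\xi_0$. Then $ra<1$ on $(-\infty,\xi_0)$, so $p$ is increasing and bounded there. For very negative $\xi$ this gives $r<0$ and $bp'\ge1$, which contradicts positivity.

Suppose instead that $ra\ge2$ at $\xi_0$. Then $r'=2-ra<0$ on $(-\infty,\xi_0)$, so $r\ge r(\xi_0)>0$ there. For very negative $\xi$ we get $ra\ge4$ and $-r'\ge ra/2\ge\beta b^{-n}r^{n+1}$. Thus $r$ blows up at a finite $\xi$, again a contradiction.

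Hence every positive solution on $\mathbf R$ lies in the strip. There the right side of (4.1) decreases in $p$, so the distance between two solutions is nonincreasing. It tends to $0$ at $-\infty$, so it vanishes. ∎

From now on $p$ is this solution. Put $\psi=1-ns/(bpa)$, so that $a'=-(1-\psi)a^2$.

**Lemma 4.2.** *We have $0<\psi<1$ and*
$$r'\le \frac{2n}{bpa}. \tag{4.3}$$
*As $\xi\to+\infty$,*
$$p\sim(2\beta\xi)^{-1/n},\qquad a=\frac1\xi+O(\xi^{-2-1/n}),\qquad \psi\sim\frac{(n-1)\,b\,p}{n^2\,\xi}. \tag{4.4}$$

*Proof.* Differentiating $s$ and $\psi$ gives
$$s'=(1-s)a-\frac{ns(1+s)}{bp},\qquad bp\,\psi'=(n-1)s-(n-s)\psi. \tag{4.5}$$
The first identity implies $r''\le-a\,(r'-2n/(bpa))$. The function $2n/(bpa)$ is increasing and $a$ is decreasing. If (4.3) failed by $\epsilon>0$ at $\xi_0$, we would have $r''\le-a(\xi_0)\epsilon$ on $(-\infty,\xi_0]$. This contradicts $r'<1$.

Clearly $\psi<1$, and $\psi\to1$ as $\xi\to-\infty$. By (4.5), $\psi'>0$ at any zero of $\psi$, so there is no first zero. Hence $\psi>0$, that is, $s<bpa/n$.

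Let $\xi\to+\infty$. Then $s\to0$, and $a=(1+s)/(\xi+bp)$ gives the first two claims in (4.4). For the third, note that a solution of $bp\,z'=\alpha_1(\xi)-\alpha_2(\xi)z$ tends to $\lim\alpha_1/\lim\alpha_2$ whenever both limits exist and $\lim\alpha_2>0$. Applied to (4.5), this gives $\psi\to0$. Therefore
$$bp\,s'/s=n(1-s)/(1-\psi)-n(1+s)\to0 .$$
It follows that $bp\,(\psi/s)'=n-1-(n+o(1))\psi/s$, so $\psi/s\to(n-1)/n$. Finally, $s=(1-\psi)bpa/n\sim bp/(n\xi)$. ∎

By (4.4) there is a unique positive function $m$ such that
$$m'=am,\qquad m(\xi)/\xi\to1\quad(\xi\to+\infty). \tag{4.6}$$
The scaled mean and variance on the frontier will be
$$e(\xi)=m-\xi,\qquad \nu(\xi)=m\,(r-m). \tag{4.7}$$

**Lemma 4.3.** *The function $e$ is a decreasing bijection of $\mathbf R$ onto $(0,\infty)$, and*
$$(rm)'=2m,\qquad d\nu/de=-2m,\qquad \xi_+<m<r\le\xi_++r(0), \tag{4.8}$$
$$g:=e-p=2\beta\, m\int_\xi^\infty\frac{pa\psi}{m}\,d\xi'>0. \tag{4.9}$$

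*Proof.* By (4.4), $m=\xi+O(\xi^{-1/n})$ and $m'\to1$ as $\xi\to+\infty$. Since $m''=\psi a^2m>0$, we have $0<m'<1$. Hence $e$ decreases to $0$, and $m>\xi_+$. At $-\infty$ we have $a\to\infty$, so $m\to0$ and $e\to\infty$.

Next, $(rm)'=(2-ra)m+ram=2m$. Thus $\nu'=2m(1-m')=-2me'>0$. Since $\nu(-\infty)=0$, we get $\nu>0$, that is, $m<r$. The last bound in (4.8) follows from $0<r'<1$.

Finally, $m=r-2\beta p+g$, so
$$g'=am-1+s/b=ag+s(1+1/b)-2\beta pa=ag-2\beta pa\psi .$$
Divide by $m$ and integrate, using $g/m\to0$ at $+\infty$. ∎

## 5. Solution of the Embedded Problem

For $\delta>0$ and $y\in\mathbf R$, write $\ell=\ell(\delta)$ and $\xi=y/\ell$, and define
$$U(\delta,y)=\ell^2\,r(\xi)m(\xi),\qquad w_*(\delta,y)=\big(\ell\,p(\xi)/\delta\big)^{1/\beta}. \tag{5.1}$$
The variable $y$ will be the cost incurred so far, less the target. Since $\delta^n=\ell^{n+1}$,
$$w_*^{1+\beta}=p^n/\ell,\qquad 1/w_*=\ell^2p^{-1/\beta}/\delta. \tag{5.2}$$
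Using $(rm)'=2m$, $m'=am$ and $r-\xi=bp$, we find
$$U_y=2\ell m>0,\qquad U_{yy}=2\beta w_*^{1+\beta}U_y,\qquad U_\delta=(1+\beta)w_*^\beta U_y. \tag{5.3}$$
Thus $U$ solves the HJB equation
$$\tfrac12U_{yy}+\min_{w\ge0}\big\{w^{1+\beta}U_y-wU_\delta\big\}=0, \tag{5.4}$$
with minimizer $w_*$. By (4.8),
$$y_+^2\le U(\delta,y)\le\big(y_++r(0)\ell(\delta)\big)^2. \tag{5.5}$$
So $U$ extends continuously to $\delta=0$, with $U(0,y)=y_+^2$.

We state the lower bound for general processes, since it is needed again in §8.

**Lemma 5.1.** *Let $f_t,q_t\ge0$ be progressively measurable. Let $A_t=\int_0^tf$, with $A_\infty\in L^2$. Let $M$ be a continuous $L^2$-bounded martingale with $M_0=0$ and $\langle M\rangle_t=\int_0^tq$. With $\Lambda$ as in (2.3), for all $D>0$ and $y\in\mathbf R$,*
$$U(D,y)\le\mathbb E\,U\big((D-\Lambda)_+,\ y+A_\infty+M_\infty\big).$$

*Proof.* Let $Y=y+A+M$ and $\delta_t=(D-\Lambda_t)_+$, where $\Lambda_t$ is the integral (2.3) up to time $t$. Let $\zeta\le\infty$ be the first zero of $\delta$. By (5.3), the drift of $U(\delta_t,Y_t)$ before $\zeta$ is
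$$U_y\Big[f-(1+\beta)\,w_*^\beta f^{1/(1+\beta)}q^{\beta/(1+\beta)}+\beta w_*^{1+\beta}q\Big]. \tag{5.6}$$
By the weighted arithmetic-geometric mean inequality this is nonnegative, and it vanishes exactly when $f=w_*^{1+\beta}q$.

By (5.5) and Doob's inequality, $U(\delta_t,Y_t)$ has an integrable majorant. Localization gives $U(D,y)\le\mathbb EU(\delta_\zeta,Y_\zeta)$. On $\{\zeta<\infty\}$ we have $(Y_\zeta)_+^2\le\mathbb E[(Y_\infty)_+^2\mid\mathcal F_\zeta]$, because $Y$ is a submartingale. ∎

Next we construct strategies. To prepare for §7, we allow a floor on the speed. Let
$$c_\beta=4\beta\max_{0\le z\le1}z^{1+\beta}\big(1-(1+\beta)z^\beta+\beta z^{1+\beta}\big).$$

**Lemma 5.2.** *Suppose Assumption 2.1 holds. Let $\bar w\ge0$ be locally Lipschitz on $(0,D]$, and suppose that $k(\delta)=c_\beta\int_0^\delta\bar w^{\,b}$ is finite. For $c\in\mathbf R$, consider*
$$\begin{gathered}
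d\delta=-w\,q(X(\delta))\,dt,\qquad dY=w^{1+\beta}q(X(\delta))\,dt+h(X(\delta))\cdot dW,\\
w=\max\{w_*(\delta,Y),\bar w(\delta)\},\qquad \delta_0=D,\qquad Y_0=-c.
\end{gathered}\tag{5.7}$$
*Then $\delta$ tends to $0$ at the lifetime $\zeta\le\infty$ of the solution. The strategy $x_t=X(\delta_t)$, with $x_t=0$ from $\zeta$ on, is admissible. Its cost satisfies $C\ge c$ almost surely, and*
$$\mathbb E(C-c)^2\le\exp(k(D))\,U(D,-c).$$

*Proof.* The coefficients are locally Lipschitz. So there is a unique strong solution up to $\zeta=\lim\tau_j$, where
$$\tau_j=j\wedge\inf\{t:\delta_t\le1/j\ \text{ or }\ |Y_t|\ge j\}.$$
Write $Y=-c+A+M$ as in Lemma 5.1, and let $Z=U(\delta,Y)$.

The drift (5.6) vanishes when $w_*\ge\bar w$. Otherwise $w=\bar w$. Since $ra>1$, we have $U_y=2U/(\ell r)<4\beta w_*^{1+\beta}U$. Taking $z=w_*/\bar w$ in the definition of $c_\beta$, we see that the drift is at most
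$$c_\beta\,\bar w^{2+2\beta}q\,Z=-Z\,\frac{d}{dt}k(\delta_t).$$
Hence $Z\exp(k(\delta))$ is a nonnegative local supermartingale on $[0,\zeta)$. In particular,
$$\mathbb EZ_{\tau\wedge\tau_j}\le\exp(k(D))\,U(D,-c)\quad\text{for every stopping time }\tau. \tag{5.8}$$

We now bound the martingale part. We have $p^{-1/\beta}\le1+p^{-n}\le1+2\beta r$. By (4.8), (5.2) and (5.5), it follows that $1/w_*\le K(\ell^2+\ell\sqrt U)/\delta$ for a constant $K$. Let $t_z$ be the time at which $\delta=z$. Since $d\langle M\rangle=-d\delta/w$,
$$\mathbb E\langle M\rangle_{\tau_j}\le K\int_0^D\Big(\ell(z)^2+\ell(z)\,\mathbb E\sqrt{Z_{t_z\wedge\tau_j}}\Big)\frac{dz}{z}.$$
By (5.8) this is bounded in $j$. So $M$ converges at $\zeta$, almost surely and in $L^2$. From $0\le A\le\sqrt Z+|c|+|M|$ and (5.8) we get $A_\zeta\in L^2$. Thus $Y$ has a finite limit $Y_\zeta$.

If $\delta_\zeta>0$, then $(\delta,Y)$ stays in a compact subset of $(0,D]\times\mathbf R$. Then $\zeta=\infty$ and $-d\delta/dt$ is bounded below by a positive number, which is impossible. Hence $\delta_\zeta=0$, the strategy is admissible, and $Y_\zeta=C-c$.

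Finally, $bp=r-\xi>-\xi$ gives
$$dA=w^\beta\,(-d\delta)\ \ge\ \frac{(-Y)_+}{b}\cdot\frac{-d\delta}{\delta}. \tag{5.9}$$
Since $A_\zeta<\infty$ and $\delta\to0$, we must have $Y_\zeta\ge0$. Therefore $Z_{\tau_j}\to Y_\zeta^2$, and Fatou's lemma applied to (5.8) completes the proof. ∎

**Theorem 5.3.** *Suppose Assumption 2.1 holds. Let $c\in\mathbf R$ and $\xi=-c/L$.*

*(a) $F(c)=L^2r(\xi)m(\xi)$. This value is attained by following a shortest route with speed $w_*(\delta_t,Y_t)$, where $Y_t$ is the cost up to time $t$ less $c$. If the shortest route is unique, no other strategy attains it.*

*(b) $\mathcal Y_{Q(c)}$ is the single point*
$$(\mathcal V_c,\mathcal E_c)=\big(L^2\nu(\xi),\ L\,e(\xi)\big). \tag{5.10}$$
*This point minimizes $\mathcal E+\mu\mathcal V$ for $\mu=1/(2Lm(\xi))$.*

*(c) The points (5.10), for $\xi\in\mathbf R$, form the entire Pareto set.*

*Proof.* (a) Every admissible strategy has $\Lambda\ge D$. Lemma 5.1 then gives
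$$\mathbb E(C-c)^2\ge\mathbb E(C-c)_+^2\ge U(D,-c).$$
Lemma 5.2 with $\bar w=0$ gives a strategy for which equality holds.

For any optimal strategy, all the inequalities in the proof of Lemma 5.1 are equalities. So $f=w_*^{1+\beta}q$ for a.e. $t<\zeta$, and (5.9) shows that $Y_\zeta\ge0$. Then
$$0=\mathbb EY_\infty^2-\mathbb EY_\zeta^2=2\,\mathbb E\big[Y_\zeta(A_\infty-A_\zeta)\big]+\mathbb E(Y_\infty-Y_\zeta)^2 .$$
Hence $Y_\infty=Y_\zeta$, and taking expectations gives $A_\infty=A_\zeta$. Thus almost every path has length $D$. If the shortest route is unique, then $x=X(\delta)$, and $(\delta,Y)$ is the unique solution of (5.7) with $\bar w=0$.

(b) We have $F'(c)=-2Lm(\xi)<0$ and $F''(c)=2m'(\xi)>0$. The claim follows from (a) and Lemma 3.2.

(c) The points (5.10) are SOPs, so they are Pareto points. Conversely, let $(\mathcal V,\mathcal E)\in\bar{\mathcal Y}$, so that $\mathcal E\ge0$. If $\mathcal E=0$, then (3.3) and (4.9) give $\mathcal V\ge2L^2\xi\,p(\xi)$ for all $\xi>0$, which contradicts (4.4). So $\mathcal E=\mathcal E_c$ for some $c$, by Lemma 4.3, and (3.3) gives $\mathcal V\ge\mathcal V_c$. Since (5.10) is attained, a Pareto point must have $\mathcal V=\mathcal V_c$. ∎

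**Remark 5.1** (The optimal strategy). At each instant the trader moves at the speed of the static efficient strategy whose expected cost, for the remaining position, is $\ell\,p(Y/\ell)$. In model (2.2) this reads
$$\kappa\,|v|^\beta x=\frac{1+3\beta}{1+\beta}\;\ell\,p(Y/\ell),$$
where $\ell$ is given by (2.5) with $x$ in place of $x_0$. Since $p$ is decreasing, gains speed up trading. This is the behaviour observed numerically in [8].

## 6. Comparison with the Static Frontier

Let $\mathcal V(\mathcal E)$ be the frontier (5.10). Put
$$R=\frac{\mathcal E^2}{\mathcal V_0(\mathcal E)}=(\mathcal E/L)^{n+1},\qquad \omega=\frac{2\beta^2}{(1+2\beta)^{2+1/\beta}} .$$

**Theorem 6.1.** *Suppose Assumption 2.1 holds. Then $\mathcal V(\mathcal E)=\Phi_\beta(R)\,\mathcal V_0(\mathcal E)$, where $\Phi_\beta$ is strictly decreasing and depends only on $\beta$. There is a constant $K_\beta\in(0,\infty)$ such that*
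$$\Phi_\beta(R)=1-\frac{\beta^2}{1+\beta}R+o(R)\qquad(R\to0), \tag{6.1}$$
$$\Phi_\beta(R)\sim K_\beta\,R^{-(2+3\beta)/(1+2\beta)}\exp(-\omega R)\qquad(R\to\infty). \tag{6.2}$$

*Proof.* By (2.4) and (5.10), $R=e(\xi)^{n+1}$ and $\Phi_\beta(R)=\nu(\xi)\,e(\xi)^{1/\beta}$. We have $r-m=2\beta e-bg$ and $d\nu/de=-2m$. Therefore
$$\frac{d\log\Phi_\beta}{d\log R}=\frac{\beta}{b}\Big(\frac1\beta-\frac{2e}{r-m}\Big)=-\frac{g}{r-m}<0. \tag{6.3}$$

Let $\xi\to+\infty$. By (4.4), $2\beta pa\psi/m\sim2bp^2/(n^2\xi^3)$, which is asymptotic to a multiple of $\xi^{-3-2/n}$. Then (4.9) gives
$$g\sim\frac{\beta p^2}{n\xi}\sim\frac{2\beta^2}{n}\,p^{n+2}.$$
Hence $e\sim p$, $r-m\sim2\beta p$ and $\nu\sim p^{-1/\beta}$. So $\Phi_\beta\to1$, and the right side of (6.3) is asymptotic to $-\beta R/n$. Integration gives (6.1).

Let $\xi\to-\infty$. By (4.3), $ra=2+O(|\xi|^{-n-1})$. Since $bp=|\xi|+r$ and $r\to0$,
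$$2\beta\,(|\xi|/b)^n=a\,(1+r/|\xi|)^{-n}=a-2n/|\xi|+O(\xi^{-2}).$$
Integrating $m'/m=a$ shows that $m$ is asymptotic to a positive multiple of $|\xi|^{-2n}\exp(-\omega|\xi|^{n+1})$. As $r\sim2/a$,
$$\nu\sim rm\sim K_\beta\,|\xi|^{-3n}\exp(-\omega|\xi|^{n+1}). \tag{6.4}$$
The difference $e-|\xi|=m$ is exponentially small, so $|\xi|$ may be replaced by $e(\xi)$ in (6.4). Multiplying by $e(\xi)^{n-1}$ gives (6.2). ∎

For square root impact, (6.1) and (6.2) become $1-R/6+o(R)$ and $K_{1/2}R^{-7/4}\exp(-R/32)$.

**Remark 6.1** (Source of the exponential gain). The maximum of $(c-\mathcal E)^2/(2\mathcal V_0(\mathcal E))$ over $0<\mathcal E<c$ is $\omega(c/L)^{n+1}$, attained at $\mathcal E=c/b$. So $\omega$ also governs the smallest probability with which a static strategy exceeds the cost $c$. The MV optimal strategy turns this small tail into a small variance by spending every gain beyond the target, as the bound $C\ge c$ shows. Thus (6.2) reflects the fact that variance counts gains as risk. It is not an exponential reduction in the risk of loss.

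## 7. Execution with a Deadline

Let $F_T$ be the value (3.1) over strategies which meet the deadline $T$. Let $\mathcal V_T(\mathcal E)$ be the infimum of their variances subject to $\mathbb EC\le\mathcal E$. Define
$$I=\int_0^Dq(X(\delta))^{-b/(2+2\beta)}\,d\delta,\qquad k_T=c_\beta\,I^{2+2\beta}/T^{\,b}.$$

The integral $I$ is finite if $-x\in\mathcal K(x)$ for all $x$ and $|h(x)|/|x|$ is bounded away from zero near the origin. Indeed, comparison of $X$ with a straight path to the origin gives $\delta\le K|X(\delta)|^{(1+3\beta)/(1+\beta)}$. The integrand is then $O(\delta^{-(1+2\beta)/(1+3\beta)})$. This covers (2.2) and unconstrained baskets with a nonsingular covariance matrix.

**Theorem 7.1.** *Suppose Assumption 2.1 holds, $I<\infty$ and $T>0$.*

*(a) For every $c\in\mathbf R$,*
$$F(c)\le F_T(c)\le\exp(k_T)\,F(c).$$
*The strategy (5.7) with $\bar w=(I/T)\,q(X)^{-1/(2+2\beta)}$ meets the deadline and satisfies the upper bound. With $\xi$ and $\mu$ as in Theorem 5.3, its value of $\mathcal E+\mu\mathcal V$ exceeds the open horizon minimum by at most $(\exp(k_T)-1)\,Lr(\xi)/2$.*

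*(b) $F_T(c)/F(c)\to1$ as $c\to\infty$, and $\mathcal V_T(\mathcal E)/\mathcal V(\mathcal E)\to1$ as $\mathcal E\to\infty$.*

*Proof.* (a) The lower bound is immediate. For the given floor, $k(D)=k_T$ and $\zeta\le\int_0^Dd\delta/(\bar wq)=T$. So Lemma 5.2 gives the upper bound. For the last claim, note that
$$\mathcal E+\mu\mathcal V\le c+\frac1{4\mu}+\mu\big(\mathcal V+(\mathcal E-c)^2\big),$$
with equality at (5.10), and that $\mu F(c)=Lr(\xi)/2$.

(b) We use the strategy in (a). Fix $\delta_1\in(0,D)$ and let $w_1$ be the maximum of $\bar w$ on $[\delta_1,D]$. Let $\tau$ be the first time at which $\delta=\delta_1$ or $w_*\le w_1$. Before $\tau$ we have $w=w_*$, so $Z=U(\delta,Y)$ is a local martingale and $\mathbb EZ_\tau\le Z_0=F(c)$. The supermartingale property of $Z\exp(k(\delta))$ after $\tau$ gives
$$\mathbb E(C-c)^2\le\exp(k(\delta_1))\,F(c)+\exp(k_T)\,\mathbb E[Z_\tau;\ \delta_\tau>\delta_1]. \tag{7.1}$$

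Differentiating (5.4) in $y$ shows that $N=U_y(\delta,Y)/2$ is also a local martingale up to $\tau$. Let $\Theta=Z/N=\ell\, r(Y/\ell)$. By Itô's formula, the finite variation part of $Z\Theta=Z^2/N$ is $Z\Theta\,d\langle\log\Theta\rangle$. By (5.2),
$$d\langle\log\Theta\rangle=(r'/r)^2\,p^{-1/\beta}\,\frac{-d\delta}{\delta}.$$
Using $1/r<a$, $(r')^2\le r'$ and (4.3), we get $(r'/r)^2p^{-1/\beta}\le4\beta n/b\le4$. So $\delta^4Z\Theta$ is a nonnegative local supermartingale up to $\tau$.

On $\{\delta_\tau>\delta_1\}$ we have $w_*\le w_1$ at time $\tau$, and hence $\Theta_\tau>\ell/a\ge1/(2\beta w_1^{1+\beta})$. Therefore
$$\mathbb E[Z_\tau;\ \delta_\tau>\delta_1]\le2\beta w_1^{1+\beta}(D/\delta_1)^4\,L\,r(-c/L)\,F(c).$$
Now $r(-c/L)\to0$ as $c\to\infty$. Letting $c\to\infty$ and then $\delta_1\to0$ in (7.1) gives $\mathbb E(C-c)^2\sim F(c)$. This proves the first limit.

For large $\mathcal E$, take $c=\mathcal E-L(L/\mathcal E)^{n+1}$. By (6.4), $F(c)\sim\mathcal V(\mathcal E)$, and $F(c)$ is exponentially small. So the strategy has mean at most $c+(\exp(k_T)F(c))^{1/2}\le\mathcal E$. Its variance is at most $(1+o(1))\mathcal V(\mathcal E)$. Since $\mathcal V_T\ge\mathcal V$, the second limit follows. ∎

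**Remark 7.1** (Size of the constant). In model (2.2), $k_T=c_\beta n^{2+2\beta}\varpi^2$, where $\varpi=\kappa(x_0/T)^\beta/(\sigma\sqrt T)$. For $\beta=1$, $\varpi$ is the market power of [3, 8], and $k_T=4\varpi^2$. For $\beta=1/2$, $k_T<2.44\,\varpi^2$. The parameters of the example in [13], used in (2.2), give $\varpi=0.0375$ and $\exp(k_T)<1.0035$. The bounds say little about the risk neutral end $\xi\to+\infty$, where the deadline is the dominant constraint.

## 8. The Geometric Brownian Motion Model

We now turn to the model of [6, 13]. A trader holds $\alpha>0$ shares and sells at a rate $u_t\in[0,\bar u]$ during $[0,T]$, where $0<\bar u<\infty$. The position $x_t=\alpha-\int_0^tu$ must remain nonnegative, and shares left at $T$ are discarded. The price and the cash account follow
$$dS=(\eta-\kappa_pu)S\,dt+\sigma S\,dW,\qquad dB=\big(\rho B+(1-\kappa_s)\,\varphi(u)\,S\big)dt,\qquad B(0)=0,$$
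where $\varphi(u)=u\exp(-\kappa_tu^\beta)$. Here $S_0,\sigma,\kappa_t,\beta>0$, $\kappa_p\ge0$ and $0\le\kappa_s<1$. We admit all progressively measurable rates, whereas [13] is phrased in terms of feedback controls.

Let $G(x)=\exp(-\kappa_p(\alpha-x))$ and $H(x)=\int_0^xG$. Then
$$B(T)=\int_0^TP_t\,G(x_t)\,\varphi(u_t)\,dt, \tag{8.1}$$
where $P_t=(1-\kappa_s)S_0\exp\big(\rho(T-t)+(\eta-\sigma^2/2)t+\sigma W_t\big)$ does not depend on the strategy. We apply §3 to the cost $C=B_0-B(T)$, with the benchmark $B_0=P_0H(\alpha)$. The embedding parameter of [13] is $\gamma=2(B_0-c)$. Since $0\le B(T)\le\alpha\max_tP_t$, the set $\bar{\mathcal Y}$ is compact.

### 8.1. Absence of Gaps

The next proof uses the device of giving up revenue above the target, for which see [4, 8].

**Lemma 8.1.** *The function $F$ is convex. For $c\le B_0$ it equals $\inf\mathbb E(C-c)_+^2$. For $c<B_0$ we have $F'(c)<0$.*

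*Proof.* Let $c\le B_0$. If selling stops when the running integral in (8.1) reaches $B_0-c$, the cost $C$ is replaced by $\max(C,c)$. This proves the second claim.

The function $\varphi$ is increasing and concave up to $u_*=(\kappa_t\beta)^{-1/\beta}$, and decreasing afterwards. Replacing $u$ by $\min(u,u_*)$ decreases neither $G(x)$ nor $\varphi(u)$. So it suffices to consider rates bounded by $u_*$.

Take two such strategies $u^1,u^2$ and weights $\lambda_i\ge0$ with sum one. Define $x$ by $H(x)=\sum\lambda_iH(x^i)$, and let $u=-dx/dt$. Since $G=G(0)+\kappa_pH$,
$$G(x)=\sum\lambda_iG(x^i),\qquad G(x)\,u=\sum\lambda_iG(x^i)\,u^i .$$
Thus $u$ is a weighted average of $u^1$ and $u^2$, and it is admissible. Jensen's inequality gives $G(x)\varphi(u)\ge\sum\lambda_iG(x^i)\varphi(u^i)$. Hence $C\le\sum\lambda_iC^i$ almost surely, and $F$ is convex on $(-\infty,B_0]$.

For $c\ge B_0$ it is optimal to sell nothing, and $F(c)=(c-B_0)^2$. Since $F\ge0=F(B_0)$, the function $F$ is convex on $\mathbf R$.

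Finally, $B(T)\le\bar u\int_0^TP\,dt$, and this bound is arbitrarily small with positive probability. So for $c<B_0$ we have $F(c)>0=F(B_0)$, which gives $F'(c)<0$. ∎

**Theorem 8.2.** *In the model of this section, each $\mathcal Y_{Q(c)}$ is a single point, which depends continuously on $c$. For $c\ge B_0$ it is the zero revenue point $(0,B_0)$, and for $c<B_0$ it is an SOP. Let $\mathcal E_{\min}=\inf\mathbb EC$. Every Pareto point with $\mathcal E_{\min}<\mathcal E<B_0$ is one of these SOPs.*

*Proof.* By compactness, $\mathcal Y_{Q(c)}$ is nonempty. Lemmas 3.2 and 8.1 then give all but the last claim.

The continuous function $\mathcal E_c$ equals $B_0$ at $c=B_0$. It is nondecreasing, because $F(c)-c^2$ is concave. For $c<0$ and $(\mathcal V,\mathcal E)\in\mathcal Y$, optimality in (3.1) gives $\mathcal E_c\le\mathcal E+(\mathcal V+\mathcal E^2)/(2|c|)$. So $\mathcal E_c\to\mathcal E_{\min}$ as $c\to-\infty$.

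Given a Pareto point $(\mathcal V,\mathcal E)$ as in the statement, let $c<B_0$ be the smallest target with $\mathcal E_c=\mathcal E$. By (3.3), $\mathcal V\ge\mathcal V_c$. If $\mathcal V>\mathcal V_c$, a slightly smaller target gives a point of $\bar{\mathcal Y}$ which is strictly smaller in both coordinates. Nearby points of $\mathcal Y$ then dominate $(\mathcal V,\mathcal E)$, a contradiction. ∎

**Remark 8.1.** This proof uses only the function $F$ and compactness. The theorem therefore holds for any smaller class of strategies with the same embedded value function.

### 8.2. The Small Impact Limit

Consider the model of §2 with $x_0=\alpha$, sales only, and
$$f(x,v)=G(x)|v|^{1+\beta},\qquad h(x)=-\sigma H(x). \tag{8.2}$$
It satisfies Assumption 2.1, with
$$D=\int_0^\alpha\lambda(x)\,dx,\qquad \lambda=G^{1/(1+\beta)}(\sigma H)^{2\beta/(1+\beta)}.$$

**Theorem 8.3.** *Suppose that $\eta=\rho$. Let $\kappa_t\to0$ and $\bar u\,\kappa_t^{2/b}\to\infty$, with all other parameters fixed. Put $\hat L=P_0\,\kappa_t^{1/b}\,\ell(D)$. Then the point of Theorem 8.2 with target $c=-\hat L\xi$ satisfies*
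$$\big(\mathcal V_c/\hat L^2,\ \mathcal E_c/\hat L\big)\to\big(\nu(\xi),\,e(\xi)\big),$$
*locally uniformly in $\xi\in\mathbf R$.*

*Proof.* By scaling we may take $P_0=1$. Let $\epsilon=\kappa_t^{1/b}$. We show that
$$\epsilon^{-2}F(-\epsilon y)\to U(D,y)\quad\text{for every }y. \tag{8.3}$$
These functions are convex and differentiable, so they and their derivatives then converge locally uniformly. The theorem follows from (3.2).

Since $dP=\sigma P\,dW$, integration by parts gives $C=A_T+M_T+P_TH(x_T)$, where
$$A_t=\int_0^tP\,G(x)\,u\,\big(1-\exp(-\kappa_tu^\beta)\big)\,dt',\qquad M_t=-\int_0^t\sigma P\,H(x)\,dW .$$

*Upper bound.* Take the optimal strategy of Theorem 5.3 for (8.2) with target $-y$. It is adapted to the Brownian filtration. Cap its rate at $j$ on $[0,T_0]$, and sell the remainder at a constant rate on $[T_0,T_0+1]$. Let $j\to\infty$ and then $T_0\to\infty$. Dominated convergence and the Itô isometry show that the cost converges in $L^2$. So there is a bounded rate $\tilde u$, which completes the sale in bounded time, whose cost $\tilde C$ makes $\mathbb E(y+\tilde C)^2$ arbitrarily close to $U(D,y)$.

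Drive $\tilde u$ by the Brownian motion $\tilde W_t=W_{\epsilon^2t}/\epsilon$, and put $u_t=\epsilon^{-2}\tilde u_{t/\epsilon^2}$. This is admissible for small $\epsilon$, and
$$\frac C\epsilon=\int P_{\epsilon^2t}\,G(\tilde x)\,\tilde u\,\frac{1-\exp(-\epsilon\tilde u^\beta)}{\epsilon}\,dt-\int\sigma P_{\epsilon^2t}\,H(\tilde x)\,d\tilde W .$$
Hence $C/\epsilon-\tilde C\to0$ in $L^2$. This gives the upper bound in (8.3).

*Lower bound.* Take strategies for which $\mathbb E(y+C/\epsilon)^2$ stays bounded as $\epsilon\to0$. Put $Y=y+(A_T+M_T)/\epsilon$, so that $Y\le y+C/\epsilon$. Apply Lemma 5.1 to $A/\epsilon$ and $M/\epsilon$, stopped at $T$. With (5.5), this gives
$$U(D,y)\le\mathbb E\Big(Y_++r(0)\,\ell\big((D-\Lambda)_+\big)\Big)^2 .$$
It therefore suffices to show that $(D-\Lambda)_+\to0$ in probability.

Since $\mathbb EY_+$ is bounded, $\mathbb EA_T=O(\epsilon)$ and $\mathbb E|M_T|=2\,\mathbb E(M_T)_+=O(\epsilon)$. By Doob's inequality, $\max_t|M_t|\to0$ in probability. As $M$ is continuous, $\langle M\rangle_T\to0$ in probability as well.

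Fix $\theta\in(0,1)$. Choose $t_0\in(0,T]$ so that $\Omega_0=\{\min_{t\le t_0}P_t\ge1-\theta\}$ has probability at least $1-\theta$. Call a rate *slow* if $\kappa_tu^\beta\le\theta$. On $\Omega_0$ the following hold.

- The number of shares sold before $t_0$ at rates which are not slow is at most a constant multiple of $A_T$.
- We have $t_0\sigma^2(1-\theta)^2H(x_{t_0})^2\le\langle M\rangle_T$.
- At slow rates, $1-\exp(-\kappa_tu^\beta)\ge(1-\theta)\kappa_tu^\beta$. Since $\kappa_t=\epsilon^{1+2\beta}$, the integrand of $\Lambda$ before $t_0$ is then at least $(1-\theta)^2\lambda(x)\,u$.

By the first two facts, on $\Omega_0$ all but $o(1)$ shares are sold before $t_0$ at slow rates, in probability. By the third, $\Lambda\ge(1-\theta)^2D-o(1)$ on $\Omega_0$. As $\theta$ is arbitrary, the proof is complete. ∎

## 9. Conclusion

For driftless arithmetic prices, power law impact and an open horizon, the adaptive MV execution problem reduces to the first order equation (4.1). The order size, the covariances and the impact coefficients enter the frontier only through the number $L$, which is already fixed by the static problem. The minimal variance decays exponentially in $(\mathcal E/L)^{2+1/\beta}$, while the static variance decays only as a power of $\mathcal E$.

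When $I<\infty$, the same asymptotic law holds under any deadline, and an explicit strategy comes with a uniform guarantee for the embedded objective. In the geometric Brownian motion model, with adapted strategies, the embedding technique traces the frontier between its extreme means without spurious points or gaps.

We have not obtained an exact formula for the frontier with a deadline, nor a closed form for the constant $K_\beta$. Transient impact lies outside the models treated here.
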